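# A Short Proof of Cubic Convergence for Gaussian Blurring Mean-Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carreira-Perpiñán (2006) showed that Gaussian blurring mean-shift (GBMS), run with a fixed bandwidth on an infinite sample from one Gaussian, collapses the data with cubic order, the principal component going last. We give a simpler proof of this theorem under the same assumptions. (1) We show that GBMS leaves the standardised coordinates of every point unchanged, and replaces the standardising matrix $\mathbf T$ with $\mathbf T+\mathbf T^3$. This uses only the fact that the derivative of a rapidly decaying function integrates to zero. (2) We read the order of convergence, its constant and the separation of the components off the polynomial $t+t^3$. The proof computes no convolution or posterior distribution, completes no square and evaluates no Gaussian integral.

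---

Let $q$ be a data distribution on $\mathbb R^D$ and $\sigma>0$ a bandwidth. The Gaussian mean-shift step sends a point $\mathbf x$ to the local average

$$\mathbf f(\mathbf x)=\frac{\int \mathbf y\,w(\mathbf y)\,d\mathbf y}{\int w(\mathbf y)\,d\mathbf y},\qquad w(\mathbf y)\propto q(\mathbf y)\,e^{-\|\mathbf y-\mathbf x\|^2/2\sigma^2}. \tag{1}$$

*Gaussian mean-shift* (GMS) iterates $\mathbf f$ with $q$ held fixed. *Gaussian blurring mean-shift* (GBMS) moves every data point $\mathbf x$ to $\mathbf f(\mathbf x)$, replaces $q$ with the distribution of the moved points, and repeats. A superscript $(\tau)$ will denote a value after $\tau$ iterations.

The blurring procedure goes back to Fukunaga and Hostetler (1975), and Cheng (1995) studied its convergence on finite datasets. Zhang et al. (2006) showed that it is superlinear on Gaussian data. Carreira-Perpiñán (2006, section 2) found the exact behaviour in that case, which is as follows.

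**Theorem.** *Run GBMS with a fixed bandwidth $\sigma>0$ from $q^{(0)}=\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ positive definite.*

*(a) Every $q^{(\tau)}$ is Gaussian, with mean $\boldsymbol\mu$ and the same principal axes. Along an axis with current standard deviation $s$, one iteration multiplies each point's offset from $\boldsymbol\mu$ by $s^2/(s^2+\sigma^2)$, so $s$ becomes $s^3/(s^2+\sigma^2)$.*

*(b) Along every axis, $s^{(\tau)}\to0$ and $s^{(\tau+1)}/(s^{(\tau)})^3\to\sigma^{-2}$. Thus the order of convergence is exactly 3.*

*(c) If two axes have $s_j^{(0)}<s_i^{(0)}$, then $s_j^{(\tau)}<s_i^{(\tau)}$ for all $\tau$, and $s_j^{(\tau)}/s_i^{(\tau)}\to0$. Thus the directions of largest variance collapse last.*

The derivations we know of first identify a Gaussian distribution, either the posterior or the kernel density estimate, and then obtain $\mathbf f$ from it. We bypass this by expressing the old point in terms of the new one, which makes every formula polynomial. Section 1 derives a conservation law in this way, and section 2 deduces the theorem from it. These two sections are the whole proof and rely on no cited result. Section 3 compares it with earlier arguments and credits its ingredients.

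## 1. A Conserved Quantity for GBMS

We show that GBMS preserves the standardised coordinates of each point. The step (1) commutes with translating the data and with rescaling data and bandwidth together, so we work in units where $\boldsymbol\mu=\mathbf 0$ and $\sigma=1$. Say that a symmetric positive definite matrix $\mathbf T$ *standardises* the data if $\mathbf T\mathbf x$ is standard normal, that is, if $q(\mathbf y)\propto e^{-\|\mathbf T\mathbf y\|^2/2}$.

Suppose that $\mathbf T$ standardises the data, and fix $\mathbf x$. The weight in (1) and its gradient are

$$w(\mathbf y)=e^{-\frac12\|\mathbf T\mathbf y\|^2-\frac12\|\mathbf y-\mathbf x\|^2},\qquad \nabla w(\mathbf y)=\big(\mathbf x-(\mathbf I+\mathbf T^2)\mathbf y\big)\,w(\mathbf y).$$

Since $0<w(\mathbf y)\le e^{-\|\mathbf y-\mathbf x\|^2/2}$, both are integrable and $w$ tends to zero at both ends of every line. Hence $\int\nabla w\,d\mathbf y=\mathbf 0$, by the fundamental theorem of calculus in each coordinate. Dividing by $\int w\,d\mathbf y$ gives

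$$\mathbf x=(\mathbf I+\mathbf T^2)\,\mathbf f(\mathbf x),\qquad\text{and so}\qquad \mathbf T\mathbf x=(\mathbf T+\mathbf T^3)\,\mathbf f(\mathbf x). \tag{2}$$

As $\mathbf x$ ranges over the data, $\mathbf T\mathbf x$ is standard normal. So (2) says that **$\mathbf T+\mathbf T^3$ standardises the moved data**, and that each point keeps its standardised coordinates.

## 2. Order of Convergence and Principal Components

We now read the theorem off eq. (2). The eigenvectors of $\mathbf T$ are the principal axes, and its eigenvalue on an axis is $t=\sigma/s$ in the original units. The matrix $\mathbf T+\mathbf T^3$ is again symmetric positive definite, with the same eigenvectors. By induction, the data stay Gaussian with the same mean and axes, and on each axis

$$t^{(\tau+1)}=t^{(\tau)}+(t^{(\tau)})^3. \tag{3}$$

By (2), offsets along that axis are multiplied by $1/(1+t^2)=s^2/(s^2+\sigma^2)$. This proves (a).

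Each iteration increases $t$ by at least $(t^{(0)})^3>0$, so $t\to\infty$ and $s\to0$. Therefore

$$\frac{s^{(\tau+1)}}{(s^{(\tau)})^3}=\frac1{\sigma^2}\cdot\frac{(t^{(\tau)})^3}{t^{(\tau)}+(t^{(\tau)})^3}\longrightarrow\frac1{\sigma^2}.$$

This proves (b).

For (c), write $t=\sigma/s_i$ and $u=\sigma/s_j$. Initially $u>t$, and this persists because the map (3) is strictly increasing. Eventually $t\ge1$, and since $t+1/t$ increases on $[1,\infty)$ we then have

$$\frac{u+u^3}{t+t^3}=\Big(\frac ut\Big)^2\,\frac{u+1/u}{t+1/t}\ \ge\ \Big(\frac ut\Big)^2. \tag{4}$$

From then on the ratio $s_i/s_j=u/t>1$ is at least squared at every iteration, so it tends to infinity. This proves (c). ∎

## 3. Connection with Earlier Proofs

Table 1 lists the routes to the theorem that we know, and what each must establish to carry out one iteration.

| Route | Work needed for one iteration | Resulting recursion |
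|---|---|---|
| Carreira-Perpiñán (2006) | Factorise over axes, convolve two Gaussians, identify the Bayes quotient as a Gaussian and take its mean | $s\mapsto s^3/(s^2+\sigma^2)$ |
| Chen (2015, section 4) | Complete the square in matrix form, take the mean of the resulting Gaussian and transform the covariance | $\boldsymbol\Sigma\mapsto\mathbf R\boldsymbol\Sigma\mathbf R$, with $\mathbf R=(\mathbf I+\sigma^2\boldsymbol\Sigma^{-1})^{-1}$ |
| Tweedie's formula (Robbins, 1956; Efron, 2011) | Differentiate the kernel density estimate $p$ under the integral to get $\mathbf f=\mathbf x+\sigma^2\nabla\log p$, then compute $p$ by convolving two Gaussians | As in the first row |
| This paper | $\int\nabla w=\mathbf 0$ | $t\mapsto t+t^3$ |

*Table 1.* Routes to the theorem. Yamasaki and Tanaka (2024, section 3.4) also review the Gaussian calculation, arriving at the recursion in the first row.

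The earlier arguments are not long, and our saving is in the number of ingredients. Each of the first three rows contains a closed-form Gaussian calculation. Quoting the formula for a Gaussian conditional mean would only move that calculation into a citation. Section 1 has no such step, and eq. (2) delivers the motion of the points and their new distribution together.

The variable $t$ also simplifies the limits: convergence follows because the increments in (3) are bounded below, so no limit equation has to be solved. Part (c) appears in the original paper as a brief observation on the recursion. Inequality (4) proves it in one line and shows that the separation is doubly exponential.

The device of integrating a derivative is classical, and is the integration by parts of Stein (1981). For a general smooth density, it amounts to equating Tweedie's formula with the target score identity (De Bortoli et al., 2024; Duston & Bui-Thanh, 2026). Belhadji et al. (2026) use Stein's identity to estimate mean-shift integrals numerically. The first equation in (2) is the known shrinkage formula, written for the inverse map. Our contribution is to organise the proof around the conserved quantity $\mathbf T\mathbf x$ and the polynomial (3), together with the argument (4). We have not seen this in earlier work.

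## 4. Discussion

Equation (2) also gives the contrast with GMS. There $\mathbf T$ never changes, so $\mathbf x^{(\tau)}=(\mathbf I+\mathbf T^2)^{-\tau}\mathbf x^{(0)}$ and the convergence is linear. A singular $\boldsymbol\Sigma$ needs no new argument: the data stay in the affine subspace that supports them, and the proof applies within it.

The recursion (3) further bounds the number of iterations, which Carreira-Perpiñán (2006, fig. 3) examined numerically. Along an axis, one iteration lowers $v=(s/\sigma)^2=t^{-2}$ by

$$\frac1{t^2}-\frac1{(t+t^3)^2}=\frac1{1+t^2}+\frac1{(1+t^2)^2},$$

which lies between $\frac34$ and $2$ while $s>\sigma$. So if $s^{(0)}>\sigma$, the first iteration $n$ with $s^{(n)}\le\sigma$ satisfies

$$\tfrac12\big(v^{(0)}-1\big)\le n\le1+\tfrac43\big(v^{(0)}-1\big).$$

After that, $t^{(n+1)}\ge2$ and $t$ is at least cubed at each step, so $s^{(n+1+k)}\le2^{-3^k}\sigma$ for all $k\ge0$. A small bandwidth therefore costs on the order of $(s^{(0)}/\sigma)^2$ iterations before the fast collapse begins. Smart et al. (2026) describe the corresponding, nearly linear decay of the variance in continuous time.

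Like the original theorem, these statements concern an infinite sample from a single Gaussian. Yamasaki and Tanaka (2024) prove cubic rate bounds for finite samples under conditions on the kernel, and Carreira-Perpiñán (2008) analyses other update rules. We do not reprove those results.

## 5. Conclusion

On a Gaussian population with a fixed bandwidth, GBMS keeps the standardised coordinates of each point and updates the standardising matrix by $\mathbf T\mapsto\mathbf T+\mathbf T^3$. One vanishing integral establishes this. Cubic convergence, the constant $\sigma^{-2}$ and the late collapse of the principal component are then elementary properties of that polynomial.
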